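# A note on source location in trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Source Location* (SL) problem, one must select a cheapest set of sources in a capacitated network so that every node can send a flow of its prescribed demand to the sources. Kortsarz and Nutov solved SL on undirected trees with integral capacities and demands in $O(n\Delta^3)$ time, where $n$ is the number of nodes and $\Delta$ is the largest demand. We give a simpler proof of their theorem, which also improves the bound to $O(n\Delta^2)$. The proof shows that one can always either merge a leaf of least demand into its neighbor, or delete an edge of least capacity. As a result, one-dimensional knapsack tables replace the five-dimensional table of the original proof.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with non-negative integral edge capacities $u(e)$. Each node $v$ has a cost $c(v)$ and a non-negative integral demand $d(v)$. Write $\lambda(v,S)$ for the value of a maximum flow between $v$ and a node set $S$, taken to be infinite when $v\in S$. The *Source Location* (SL) problem asks for a cheapest set $S\subseteq V$ with $\lambda(v,S)\ge d(v)$ for all $v\in V$. For instance, $S$ may be a set of servers that every user must still be able to reach after a given number of link failures. Let $\Delta=\max_{v\in V} d(v)$. We assume that $\Delta\ge 1$, since otherwise every set is a solution, and we count arithmetic operations at unit cost.

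SL can be solved in polynomial time if the costs are all equal or the demands are all equal [1, 6]. It is weakly NP-hard already on stars [1], and strongly NP-hard on general graphs [4]. For trees, the main theorem of Kortsarz and Nutov [2, Theorem 1.1] gives an $O(n\Delta^3)$ time algorithm, which they use as a subroutine for general graphs with $\Delta\le 3$. Independently, Sakashita, Makino, and Fujishige [4] gave a pseudopolynomial algorithm for trees. The comparisons below are with the algorithm of [2].

That algorithm is a dynamic program over rooted subtrees. A subtree both sends flow to the rest of the tree and receives flow from it. The table therefore records both amounts, and three coupled equations keep them consistent when subtrees are joined. We show that the second amount is not needed if the edges are processed in a suitable order.

We argue with cuts. For a nonempty node set $X$, let $\delta(X)$ be the set of edges with exactly one end in $X$, let $u(\delta(X))$ be their total capacity, and let $d(X)=\max_{v\in X}d(v)$. Call $X$ *connected* if it induces a connected subgraph. By the Max-Flow Min-Cut Theorem, $S$ is a solution exactly when $u(\delta(X))\ge d(X)$ for all nonempty $X\subseteq V\setminus S$. It is enough to check connected sets, because replacing $X$ by its component that contains a node of largest demand does not increase the cut. Using only this fact, we prove:

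**Theorem 1.1** *SL on an undirected tree with integral capacities and demands, and arbitrary costs, can be solved in $O(n\Delta^2)$ time.*

The proof lets each node buy an amount of supply, as in the extended source location problem of [4], and updates costs by the textbook knapsack recurrence. The idea of discarding redundant cut constraints is also known: for uniform demands it reduces such problems to covering a laminar family [3, 5]. Our contribution is the pair of reductions in Lemmas 2.1 and 2.2, which allow arbitrary demands and which, to our knowledge, are new.

Theorem 1.1 is proved in Section 2.

## 2 Proof of Theorem 1.1

We solve a slightly more general problem on a forest $F$ with capacities and with demands at most $\Delta$. Given non-negative integral *supplies* $x_v$ at the nodes, let $x(X)=\sum_{v\in X}x_v$. Call $x$ *feasible* if

$$f(X):=x(X)+u(\delta(X))\ \ge\ d(X)\qquad\text{for every connected set }X. \tag{1}$$

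Each node $v$ has a table of costs $c_v(0),\dots,c_v(\Delta)$, some of which may be infinite. We seek a feasible $x$ with entries in $\{0,\dots,\Delta\}$ that minimizes $\sum_v c_v(x_v)$.

SL is the case in which $c_v(0)=0$, $c_v(\Delta)=c(v)$, and all other entries are infinite. Indeed, if $x$ equals $\Delta$ on $S$ and $0$ elsewhere, then (1) holds automatically for sets that meet $S$, and for the other sets it is the cut condition of Section 1. Note also that lowering a supply or a capacity larger than $\Delta$ to $\Delta$ does not affect feasibility. In particular, we may assume that all capacities are at most $\Delta$.

Suppose that $F$ has an edge. A *leaf* is a node of degree exactly one. Let

- $w$ be a leaf of least demand, and
- $e=yz$ be an edge of least capacity, with $b=u(e)$.

If $X$ is connected and $\delta(X)$ is a single edge, then a maximal path entering $X$ through this edge ends at a leaf in $X$. Hence

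$$X\text{ connected and }|\delta(X)|=1\quad\Longrightarrow\quad d(X)\ge d(w). \tag{2}$$

We compare $d(w)$ with $2b$. In the two lemmas below, primes refer to the reduced instance, and all data not mentioned are unchanged.

**Lemma 2.1** *Suppose that $d(w)\le 2b$. Let $v$ be the neighbor of $w$, let $a=u(vw)$, and set*

$$F'=F-w,\qquad d'(v)=\max\{d(v),d(w)\},\qquad x'_v=x_v+\min\{x_w,a\}.$$

*Then $x$ is feasible in $F$ if and only if $x_w+a\ge d(w)$ and $x'$ is feasible in $F'$.*

**Proof:** The inequality $x_w+a\ge d(w)$ is the constraint of $\{w\}$. Sets that avoid $v$ and $w$ have the same constraint in both instances. The other connected sets of $F$ form pairs $X$, $X\cup\{w\}$, where $X$ is a connected set of $F'$ that contains $v$. For such a pair,

$$f'(X)=\min\{f(X),\,f(X\cup\{w\})\},\qquad d'(X)=d(X\cup\{w\})=\max\{d(X),d(w)\}.$$

So the new constraint of $X$ amounts to the two old constraints together with $f(X)\ge d(w)$. This last inequality already follows from the old constraints. If $vw$ is the only edge in $\delta(X)$, then $f(X)\ge d(X)\ge d(w)$ by (2). Otherwise $\delta(X)$ has at least two edges, and $f(X)\ge 2b\ge d(w)$. □

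**Lemma 2.2** *Suppose that $d(w)>2b$, and set*

$$F'=F-e,\qquad x'_y=x_y+b,\qquad x'_z=x_z+b.$$

*Then $x$ is feasible in $F$ if and only if $x'$ is feasible in $F'$.*

**Proof:** The connected sets of $F'$ are the connected sets of $F$ that do not contain both $y$ and $z$, and $f'=f$ on these sets. It remains to show that their constraints imply the constraint of any connected set $X$ containing both $y$ and $z$.

Let $Y$ and $Z$ be the components of $F'$ that contain $y$ and $z$, respectively. By symmetry, assume that $d(X)=d(X\cap Y)$. Since $\delta(Z)=\{e\}$, the constraint of $Z$ and (2) give $x(Z)+b\ge d(w)>2b$, so $x(Z)>b$.

Now enlarge the connected set $X\cap Y$ to $X$. The cut loses only the edge $e$, of capacity $b$. If $Z\subseteq X$, we gain the supply $x(Z)>b$. Otherwise the cut gains an edge inside $Z$, of capacity at least $b$. In both cases $f(X)\ge f(X\cap Y)\ge d(X\cap Y)=d(X)$. □

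The algorithm applies the appropriate lemma for as long as an edge remains, choosing $w$ and $e$ anew each time. Write $i\oplus j=\min\{i+j,\Delta\}$ and $\min\emptyset=\infty$. When Lemma 2.1 is applied, the new table of $v$ is

$$c'_v(q)=\min\{\,c_v(i)+c_w(j)\ :\ i\oplus\min\{j,a\}=q,\ \ j+a\ge d(w)\,\}. \tag{3}$$

When Lemma 2.2 is applied, the new tables of $y$ and $z$ are

$$c'_v(q)=\min\{\,c_v(i)\ :\ i\oplus b=q\,\},\qquad v\in\{y,z\}. \tag{4}$$

Here $i,j,q$ range over $\{0,\dots,\Delta\}$.

By the lemmas, the new cost of a feasible vector of $F'$ is the least cost of a feasible vector of $F$ that is mapped to it, with supplies truncated at $\Delta$. Thus the optimum is unchanged, and the minimizers in (3) and (4) turn an optimal solution for $F'$ into one for $F$. Each step removes one edge, so after $n-1$ steps all remaining nodes are isolated. Then (1) says only that $x_v\ge d(v)$, and each node takes its cheapest such supply. Undoing the steps with the stored minimizers yields an optimal set of sources.

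Finally, we bound the running time. One pass over the pairs $(i,j)$ computes the table (3) in $O(\Delta^2)$ time, and (4) takes $O(\Delta)$ time. Keep the edges in buckets by capacity and the leaves in buckets by demand, so that $e$ and $w$ are found in $O(\Delta)$ time. A step affects only one edge and its two ends, so the buckets are updated in constant time. The total time is $O(n\Delta^2)$, and Theorem 1.1 follows. □
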